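\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\G}{\mathbf{G}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\last}{\mathsf{last}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\rgt}{\mathsf{right}}
\newcommand{\tail}{\mathsf{tail}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\val}{\mathsf{val}}
\DeclareMathOperator{\tow}{tow}

\title{Growth Rates of Higher-Order Knowledge\\ in Multi-Agent Games Against Nature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-agent knowledge-based subset construction of Gurov, Goranko and Lundberg turns a finite game into a sequence of expansions, of which the $j$-th consists of the joint knowledge states of order~$j$. We ask how its size can grow with~$j$ when the game is fixed. Unless the sequence stabilises, the size lies between $j$ and a tower of exponentials of height $j+O(1)$, and both extreme rates occur. Our main result realises prescribed rates in between. Let $g$ be a non-decreasing function such that $\log g(2^k)$ is computable, up to a bounded error, in space~$o(k)$. Then $g$ and each of its iterated exponentials is the growth rate of a game, up to constant factors in the argument and the value of~$g$, provided that the rate is at least $j^{1+\varepsilon}$. Under the same proviso this holds for towers of height $g(j)\le j^{1-\varepsilon}$. For instance, the rates $\Theta(j^{3/2})$, $\Theta(j^{\sqrt2})$ and $2^{\Theta(\sqrt j)}$ all occur. We also determine the possible exponents: a non-stabilising game with growth $j^{\alpha+o(1)}$ exists if and only if $\alpha\ge1$ is the limit of a computable sequence of rationals. All our games have two agents with one action each, and perfect distributed knowledge.
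\end{abstract}

\textbf{Keywords:} multi-agent games, imperfect information, higher-order knowledge, subset construction, growth functions, arithmetical hierarchy

\section{Introduction}

This paper studies how many states of higher-order knowledge can arise in a fixed finite game with imperfect information, as a function of the order.

\paragraph{Motivation}
Gurov, Goranko and Lundberg~\cite{GGL} synthesise strategies for a team by means of their multi-agent knowledge-based subset construction (MKBSC). They apply it $j$ times to a game~$\G$ and search for a memoryless strategy in the resulting game~$\G^{j\K}$, whose locations are the joint knowledge states of order~$j$. The cost of raising the order is therefore governed by the \emph{growth function}
\[ \gamma_\G(j) = \text{the number of reachable locations of } \G^{j\K}. \]
They bound the cost of one application by an exponential, observe that the iteration stabilises on some games, and ask what follows when it does not.

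One could hope for a short list of possibilities. The whole sequence is generated from one finite graph by one fixed rule, and comparable counting functions are often rigid. A regular language grows either exponentially or polynomially with an integer degree. A group of polynomial growth has an integer degree, and no semigroup has growth strictly between linear and quadratic (see~\cite{BZ}). We show that none of these restrictions holds for higher-order knowledge.

\paragraph{Approach}
It is known that indistinguishability relations can simulate a machine~\cite{BB}. The difficulty is that $\gamma_\G$ counts everything, including the knowledge states produced by unfinished and incorrect computations. We construct a game that contains an infinite family of graphs, but hides the graphs of level~$k$ from the agents until the order is exponential in~$k$. All the hidden levels together cost only $O(j)$ states. At each level, a machine then sets the number of states that will be released, in such a way that its incorrect computations cannot raise this number.

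\paragraph{Contributions}
First, we identify the extreme rates (Theorem~\ref{thm:extremes}). A game that does not stabilise has growth at least~$j$ and at most a tower of height $j+O(1)$. There is a game with linear growth, and a game with growth at least a tower of height~$j$.

Next, we prove our main result (Theorem~\ref{thm:main}). Let $E$ be the identity, an iterated exponential of fixed height, or the tower function. Let $g$ be non-decreasing, with $\log g(2^k)$ computable up to a bounded error in space~$o(k)$. Assume that $E(g(j))\ge j^{1+\varepsilon}$, and in the tower case also that $g(j)\le j^{1-\varepsilon}$. Then there is a game with
\[ E\big(g(j/C)/C\big)\;\le\;\gamma_\G(j)\;\le\;E\big(C\,g(Cj)\big) \]
for a constant~$C$ and all large~$j$. This gives polynomial growth of fractional and irrational degree, growth strictly between polynomial and exponential, and non-elementary growth far below the upper bound.

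Finally, we characterise the growth exponents, on the polynomial scale and on each exponential scale (Theorem~\ref{thm:degrees}). The only constraints on them are the linear lower bound and the computability of~$\gamma_\G$. In particular, the degree of a polynomially growing game can be a non-computable real number.

We do not characterise all growth functions. Section~\ref{sec:discussion} says what is left open.

\paragraph{Related work}
Non-stabilising iterations and non-elementary worst cases were known in related settings. We are not aware of earlier results on the range of rates in between. Section~\ref{sec:related} discusses this work and the origins of the techniques that we use.

\paragraph{Structure}
Section~\ref{sec:informal} explains the main idea on an example. Section~\ref{sec:prelim} recalls the MKBSC and expresses its growth as a number of types. Section~\ref{sec:delay} contains the central construction, which delays the release of knowledge states. Section~\ref{sec:control} shows how to prescribe their number, and Section~\ref{sec:rates} derives the theorems. Sections~\ref{sec:discussion}--\ref{sec:conclusion} contain a discussion, related work and conclusions.

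\section{Controlling the growth of knowledge}
\label{sec:informal}

Call two histories adjacent if some agent cannot tell them apart. Knowledge of order~$j$ then describes the neighbourhood of radius~$j$ of the actual history.

\begin{example}
\label{ex:lamp}
Nature writes one ternary digit per round, so that after $k$ rounds it has written a number $e<3^k$. Agent~$1$ learns the even member of $\{e,e+1\}$, and agent~$0$ learns the odd member. (As we shall see, it suffices to show each agent its number modulo~$6$ in every round.) A lamp stays on as long as all digits are~$2$.

The histories of length~$k$ form a path $0,1,\ldots,3^k-1$, with the lamp on at its last point. The paths with $3^k\le 2j+1$ contain $O(j)$ histories altogether. On a longer path, a neighbourhood of radius~$j$ contains at most one end, and there are $O(j)$ kinds of such neighbourhoods. Since the distances $0,\ldots,j$ to the lamp can be told apart, the number of knowledge states is linear in~$j$.
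\end{example}

In this example, the news about the lamp needs about $3^k$ orders of knowledge to reach the other end of the path. We use such paths to hide graphs. We attach a path to \emph{every} pair of vertices, and record only at its far end whether the pair is an edge. At low orders, all graphs then look like the complete graph. At high orders, the agents can reason about the actual graph.

\section{Preliminaries on games and their expansions}
\label{sec:prelim}

Logarithms are to base~$2$. We put $\exp_0(x)=x$, $\exp_{h+1}(x)=2^{\exp_h(x)}$ and $\tow(x)=\exp_{\lfloor x\rfloor}(1)$. For positive integers $c$ and $x_i$,
\begin{equation}
\label{eq:iterate}
\text{if } x_{i+1}\le 2^{cx_i} \text{ for all } i, \text{ then } x_i\le\exp_i(2cx_0),
\end{equation}
because $y_i=2cx_i$ satisfies $y_{i+1}\le2^{y_i}$. We say that one quantity \emph{determines} another if the second is a function of the first.

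\subsection{Games and the MKBSC}

A \textbf{game} has finitely many agents and locations, an initial location, and transitions $l\xrightarrow{a}l'$ labelled by tuples $a=(a_i)_i$ of actions from finite sets. Each agent has a partition of the locations into \textbf{observations}. We write $\Post_i(X,a_i)$ for the set of locations reached from~$X$ by one transition in which agent~$i$ plays~$a_i$.

\begin{definition}[MKBSC~\cite{GGL}]
The locations of $\G^\K$ are tuples $s=(s_i)_i$ of sets of locations of~$\G$. In the initial tuple, each $s_i$ contains just the initial location of~$\G$. There is a transition $s\xrightarrow{a}s'$ if
\begin{itemize}
\item[(i)] for each agent~$i$, $s'_i=\Post_i(s_i,a_i)\cap o_i$ for some observation $o_i$ of~$i$, and
\item[(ii)] $\G$ has a transition $l\xrightarrow{a}l'$ with $l\in\bigcap_i s_i$ and $l'\in\bigcap_i s'_i$.
\end{itemize}
Only reachable tuples are kept, and agent~$i$ observes the component~$s_i$. The $j$-fold iterate is denoted by $\G^{j\K}$. The game $\G$ \textbf{stabilises} if these games are isomorphic from some $j$ on.
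\end{definition}

A game is \textbf{separated} if any two distinct locations are distinguished by some agent. Every game $\G^\K$ is separated, and the expansion of a separated game has perfect distributed knowledge in the sense of~\cite{GGL}. A game is \textbf{passive} if it has two agents, $0$ and~$1$, with one action each, and no transition enters its initial location.

\subsection{Types of histories}

A \textbf{history} $\pi$ is a finite path from the initial location, with its actions, and $\last(\pi)$ is its last location. We write $\pi\sim_i\pi'$ if agent~$i$ has the same sequence of observations and own actions in both. The classes of $\sim_i$ are the \textbf{information sets} of~$i$. Distances between histories refer to the graph formed by all the relations~$\sim_i$. The \textbf{$j$-type} of a history is defined by
\[ \tau_0(\pi)=\last(\pi),\qquad
   \tau_{j+1}(\pi)=\Big(\last(\pi),\ \big(\{\tau_j(\pi') : \pi'\sim_i\pi\}\big)_i\Big). \]
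We use two facts, both immediate by induction. First, $\tau_{j+r}(\pi)$ determines $\tau_j(\pi)$ and the set of $j$-types within distance~$r$ of~$\pi$. Second, call a labelling of histories \textbf{invariant} if the label of~$\pi$ determines $\last(\pi)$ and, for each agent, the set of labels in the information set of~$\pi$. Then an invariant labelling determines every~$\tau_j$.

The next lemma is a form of the observation in~\cite{GGL} that the iterated MKBSC computes higher-order knowledge.

\begin{lemma}
\label{lem:types}
If $\G$ is separated, then $\gamma_\G(j)$ is the number of $j$-types of its histories.
\end{lemma}

\begin{proof}
Let $K_i(\pi)=\{\last(\pi'):\pi'\sim_i\pi\}$ and $K(\pi)=(K_i(\pi))_i$. Then $K_i(\pi a l)$ is the intersection of $\Post_i(K_i(\pi),a_i)$ with the observation of~$i$ at~$l$. By separation, $\bigcap_iK_i(\pi)=\{\last(\pi)\}$. Hence the $a$-successors of $K(\pi)$ in $\G^\K$ are exactly the tuples $K(\pi al)$, one for each $a$-successor $l$ of $\last(\pi)$.

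This gives a bijection between the histories of $\G$ and those of~$\G^\K$. It preserves $\sim_i$ in both directions, since $K_i(\pi)$ depends only on the information set of~$\pi$ and determines the current observation. As $\G^\K$ is again separated, the argument can be repeated. The location of $\G^{j\K}$ reached by~$\pi$ is thus $\kappa_j(\pi)$, where $\kappa_0=\last$ and $\kappa_{j+1}(\pi)=(\{\kappa_j(\pi'):\pi'\sim_i\pi\})_i$. By repeated intersection, $\kappa_j(\pi)$ determines $\last(\pi)$. It follows by induction that $\kappa_j$ and $\tau_j$ determine each other.
\end{proof}

Separation can be obtained at the cost of a constant factor, by splitting the location between the agents with a one-time pad.

\begin{lemma}
\label{lem:share}
For every passive game with $n$ locations and $\theta(j)$ types of order~$j$, there is a separated passive game $\G$ with $\theta(j)\le\gamma_\G(j)\le n\,\theta(j)$ for all~$j$.
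\end{lemma}

\begin{proof}
Identify the locations with $\mathbb Z_n$. The locations of $\G$ are the pairs $(l,r)\in\mathbb Z_n^2$. The component $l$ moves as before, while $r$ is initially~$0$ and is chosen freely in every round. In addition to their old observations, agent~$0$ sees~$r$ and agent~$1$ sees $l+r$. So $\G$ is separated.

Consider a history of positive length in~$\G$, with underlying history~$\pi$ and last value~$r$. Its information set for agent~$i$ contains exactly one history over each $\pi'\sim_i\pi$. The last value of that history is $r$ if $i=0$, and $r+\last(\pi)-\last(\pi')$ if $i=1$. By induction on~$j$, the $j$-type in~$\G$ and the pair $(\tau_j(\pi),r)$ therefore determine each other. Lemma~\ref{lem:types} gives $\gamma_\G(j)=1+n(\theta(j)-1)$.
\end{proof}

\section{A construction that delays knowledge}
\label{sec:delay}

We first introduce families of graphs described by automata, and then embed them in games.

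\subsection{Presentations}

All graphs are finite and directed, with coloured edges. The \textbf{$d$-type} $t_d(u)$ of a vertex is given by $t_0(u)=\varnothing$ and
\[ t_{d+1}(u)=\big(\{(q,t_d(v)) : u\xrightarrow{q}v\},\ \{(q,t_d(v)) : v\xrightarrow{q}u\}\big). \]
It determines the types of smaller depth. The \textbf{type} $t(u)$ is the sequence of all $t_d(u)$. A labelling of the vertices of a family of graphs is \textbf{invariant} if the label of a vertex determines the set of pairs (edge colour, label) of its successors, and likewise of its predecessors. Every invariant labelling determines~$t$. Since the graphs are finite, $t$ is itself invariant.

\begin{definition}[Presentation]
A \textbf{presentation} consists of a finite alphabet $\Sigma$, a further letter~$\circ$, a finite non-empty alphabet $A_\sigma$ for each $\sigma\in\Sigma\cup\{\circ\}$, and a partial deterministic finite automaton reading triples $(\sigma,a,a')$ with $a,a'\in A_\sigma$.

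A word of \textbf{level} $k\ge1$ is a word $z=\circ^kw$ with $w\in\Sigma^*$. The vertices of the graph $M(z)$ are the words in $A_{z_1}\cdots A_{z_{|z|}}$. There is an edge $u\xrightarrow{q}v$ if the automaton, reading $z,u,v$ in parallel, ends in state~$q$. There is no edge if it aborts.
\end{definition}

The \textbf{class} of $z$ is the set of types of the vertices of $M(z)$, and its \textbf{$d$-class} is the set of their $d$-types. Among the words of level~$k$, we let
\begin{itemize}
\itemsep0em
\item $N(k)$ be the number of classes,
\item $S(k)$ be the supremum of the sizes of the classes, and
\item $F(k,d)$ be the number of $d$-classes, which is non-decreasing in~$d$.
\end{itemize}

The colour of an edge is the full state of the automaton, so we must account for everything that the automaton remembers. On the other hand, it may ignore parts of the vertex words. This replaces each vertex by several \textbf{clones}, with an edge between two clones whenever there is one between the originals, and it changes no types. In particular, we can form the disjoint union of two presentations by letting a bit in the first letter of a vertex select the summand.

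\subsection{The delay game}

\begin{lemma}[Delay]
\label{lem:delay}
Let a presentation be given, let $B\ge3$ be odd, and let $1\le p\le B$ be an integer. There is a separated passive game $\G$ such that:
\begin{itemize}
\item[(i)] $\gamma_\G(j)\ge(Bp^2)^k\,F(k,B^k)$ whenever $k\ge1$ and $j\ge5B^k$;
\item[(ii)] $\displaystyle\gamma_\G(j)=O\Big(\sum_{k\ge1,\ B^k\le2j}B^k\,\big(S(k)+p^k\big)^2\,N(k)\Big)$ for $j\ge B$.
\end{itemize}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:share}, it suffices to construct a passive game whose number of $j$-types satisfies these bounds.

\medskip\noindent\emph{Preparing the graphs.}
To each graph of level~$k$ we add, disjointly, the lexicographic order $\le$ on $\{1,\ldots,p\}^k$, with one new colour for loops and another for strict inequalities. The added vertices have $p^k$ distinct $B^k$-types, since their longest outgoing strict paths have distinct lengths. The numbers of classes and of $B^k$-classes do not change. Every class now has at most $S(k)+p^k$ elements, and every $B^k$-class has at least~$p^k$.

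Next, we add a bit to every letter of a vertex, and let the automaton abort when the two bits differ. This replaces $M(z)$ by $2^{|z|}$ disjoint copies. Let $c_z(u,v)$ be the colour of the edge from $u$ to~$v$, or $\bot$ if there is none. Because of the copies, for every vertex~$u$,
\begin{equation}
\label{eq:copies}
\{t(v):c_z(u,v)=\bot\}=\{t(v):c_z(v,u)=\bot\}=\text{the class of }z.
\end{equation}

\noindent\emph{The game.}
In each round Nature chooses a triple $(\sigma,a,a')$, thus writing a word $z$ of some level~$k$ and two vertices $u,v$ of $M(z)$. In the first round it also chooses one of the modes $\lft$, $\rgt$ and $\tail$. In mode $\tail$ it maintains a number~$e$, initially~$0$. In each round with $\sigma=\circ$ it replaces $e$ by $Be+r$, for a digit $0\le r<B$ of its choice. With $L=B^k$, the histories of positive length are thus the tuples
\[ (z,u,v,e),\qquad e\in\{\lft,\rgt\}\cup\{0,\ldots,L-1\}. \]
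The location consists of the last triple $(\sigma,a,a')$, the mode and, in mode $\tail$, the residue of $e$ modulo~$2B$. If $e=L-1$, it also contains $c_z(u,v)$, which we call the \emph{flag}. Since $e=L-1$ means that all digits were $B-1$, the new location is a function of the old one and of Nature's choices. Different choices give different locations.

In mode $\tail$, the \emph{node} of agent~$1$ is the even member of $\{e,e+1\}$, and the node of agent~$0$ is the odd member. In the other modes, the node of agent~$1$ is~$0$. An agent with a node observes $(\sigma,a,a')$ and its node modulo~$2B$. Agent~$0$ observes only $(\sigma,a)$ in mode $\lft$, and only $(\sigma,a')$ in mode $\rgt$.

Suppose that a round with $\sigma=\circ$ changes an agent's node from $x$ to~$x'$. Then $x'-Bx$ is even and has absolute value at most~$B$, hence less than~$B$. So $x'$ determines~$x$, while $x$ and the residue of $x'$ determine~$x'$. Given~$z$, the sequence of observed residues therefore carries exactly the same information as the current node. There are consequently two kinds of information sets (Figure~\ref{fig:delay}):
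\begin{itemize}
\item For each $z,u$, the set $[z,u]$ of all histories $(z,u,v,\lft)$ and $(z,v,u,\rgt)$. It belongs to agent~$0$.
\item For each $z,u,v$ and node $0\le x\le L$, the set of histories $(z,u,v,e)$ with $e\in\{x-1,x\}$, together with $e\in\{\lft,\rgt\}$ if $x=0$. It belongs to agent~$1$ if $x$ is even, and to agent~$0$ otherwise.
\end{itemize}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[n/.style={draw,rounded corners,minimum size=6mm}]
\node[n] (u) at (0,0.8) {$[z,u]$};
\node[n] (v) at (0,-0.8) {$[z,v]$};
\node[n] (a) at (2.2,0) {$0$};
\node[n] (b) at (4,0) {$1$};
\node (c) at (5.8,0) {$\cdots$};
\node[n] (d) at (8.6,0) {$L$};
\draw (u) -- node[above,sloped] {$\lft$} (a);
\draw (v) -- node[below,sloped] {$\rgt$} (a);
\draw (a) -- node[above] {$e=0$} (b);
\draw (b) -- node[above] {$e=1$} (c);
\draw (c) -- node[above] {$e=L-1$} node[below] {flag $c_z(u,v)$} (d);
\end{tikzpicture}
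\caption{The histories for one pair $(u,v)$, drawn as edges between information sets.}
\label{fig:delay}
\end{figure}

\noindent\emph{Upper bound for the levels with $B^k>2j$.}
We show that these levels together have $O(j)$ types of order~$j$. If $e\ge j$, the neighbourhood of radius~$j$ of $(z,u,v,e)$ lies within one tail. Its $j$-type is then determined by the last triple, $e\bmod 2B$, $\min(L-1-e,\,j+1)$ and $c_z(u,v)$. This leaves $O(j)$ possibilities.

For the other histories, call $(\sigma,a,a',e)$ the \emph{outline} of a history, and count $\lft$ and $\rgt$ as~$0$ in inequalities. We claim that, among all histories with $e+i<L-1$, the outline determines the $i$-type. Such a history has no flag, so its outline determines its location. The outline also determines the outlines in both information sets. For a node, only $e$ varies. For $[z,u]$, where $z$ ends in~$\sigma$ and $u$ ends in~$a$, the outlines are $(\sigma,a,b,\lft)$ and $(\sigma,b,a,\rgt)$ for all $b\in A_\sigma$. As $e$ grows by at most one in a step, the claim follows by induction on~$i$. If $e<j$ and $L>2j$, it applies with $i=j$, and again leaves $O(j)$ possibilities.

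\medskip\noindent\emph{Upper bound for the levels with $B^k\le2j$.}
There are finitely many histories of length at most one. We label any other history $(z\sigma,ua,va',e)$, where $z\sigma$ has level~$k$, by
\[ \big(k,\ e,\ \sigma,\ a,\ a',\ c_z(u,v),\ t(u),\ t(v),\ \text{the class of }z\big), \]
with types taken in $M(z)$. This labelling is invariant. It determines the location, because $c_z(u,v)$ and the last triple determine $c_{z\sigma}(ua,va')$. In the information set of a node, only $e$ varies. In the set $[z\sigma,ua]$, the other vertex $v'b$ is arbitrary. The pairs $(c_z(u,v'),t(v'))$ and $(c_z(v',u),t(v'))$ that occur there are determined by $t(u)$ for colours other than~$\bot$, and by~\eqref{eq:copies} for~$\bot$. The same applies to $[z\sigma,va']$.

The level of $z$ is $k$ or $k-1$. The words $z$ of a given level~$i$ therefore give rise to $O(B^i(S(i)+p^i)^2N(i))$ labels. Summing over~$i$ proves~(ii), since the last term of the sum also absorbs~$O(j)$.

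\medskip\noindent\emph{Lower bound.}
Fix $k$, and consider only histories of level~$k$. The $L$-type of $(z,u,v,\lft)$ or $(z,u,v,\rgt)$ determines $c_z(u,v)$, because $(z,u,v,L-1)$ is the only flagged history within distance~$L$.

Let $X_i(z,u)$ be the set of $i$-types in $[z,u]$. We show by induction on~$d$ that $X_{L+2d}(z,u)$ determines $t_d(u)$. This is trivial for $d=0$. The $(L+2d+2)$-type of $(z,u,v,\lft)$ determines the $(L+2d+1)$-type of $(z,u,v,\rgt)$, which is the only history of that mode in its information set for agent~$1$. That type determines $X_{L+2d}(z,v)$, and hence $t_d(v)$. The same holds with the two modes exchanged. So $X_{L+2d+2}(z,u)$ determines the set of all pairs $(c_z(u,v),t_d(v))$ and the set of all pairs $(c_z(v,u),t_d(v))$. These give $t_{d+1}(u)$, and also the $d$-class of~$z$.

Now take a history $(z,u,v,e)$ in mode $\tail$. The nearest histories in other modes are $(z,u,v,\lft)$ and $(z,u,v,\rgt)$, at distance $e+1\le L$. Its type of order $2L+2d+3$ therefore determines~$e$ and the $(L+2d+3)$-types of these two histories. By the above, it determines $t_d(u)$, $t_d(v)$ and the $d$-class of~$z$. For $d=L$, the order is $4L+3\le5L$, and these data take at least $L\cdot p^{2k}\cdot F(k,L)$ values. This proves~(i).
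\end{proof}

The parameter $p$ serves to make the two bounds match. If $S(k)=O(p^k)$ and $N(k)=O(F(k,B^k))$, then level~$k$ contributes the same amount to both, up to a constant factor.

\section{Prescribing the number of classes}
\label{sec:control}

It remains to construct presentations with a prescribed number of classes at each level. We take a fixed family of graphs and let a machine decide how many steps can be taken in them.

\subsection{Templates and their control}

A \textbf{template} is defined like a presentation, but without the letter~$\circ$. It assigns a graph $T(w)$ to every $w\in\Sigma^+$. For $m\ge1$, the \textbf{layered graph} $T_m(w)$ has the vertices $(i,u)$ with $0\le i\le m$. For $i<m$, it has an edge $(i,u)\xrightarrow{q}(i+1,v)$ whenever $u\xrightarrow{q}v$ in $T(w)$. The \textbf{profile} of~$w$ is the set of pairs $(i,t(i,u))$, with types taken in $T_m(w)$. The \textbf{forward profile} of~$w$ is the set of all $f_m(u)$, where
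\[ f_0(u)=\varnothing,\qquad f_{d+1}(u)=\{(q,f_d(v)) : u\xrightarrow{q}v\text{ in }T(w)\}. \]
Let $N_T(m)$ be the number of profiles, $S_T(m)$ the supremum of their sizes, and $F_T(m)$ the number of forward profiles.

For an integer $D\ge2$, we call an integer function $m$ with $1\le m(k)<D^k$ \textbf{$D$-testable} if a deterministic Turing machine decides whether $c<m(k)$ in time $2^{o(k)}$. The machine is given $c$ as $k$ digits in base~$D$ on a read-only tape, and has a binary work tape of $k$ cells. It can sense the ends of both tapes.

\begin{lemma}[Control]
\label{lem:control}
For every template $T$ and every $D$-testable function $m=m(k)$, there is a presentation with
\[ N(k)\le N_T(m)+1,\qquad S(k)=O\big(k^2(2D)^kS_T(m)\big),\qquad F(k,d)\ge F_T(m) \]
for some $d\le m\cdot2^{o(k)}$.
\end{lemma}

\begin{proof}
Informally, the machine runs afresh before every step in the template. A configuration that does not belong to the intended computation can then cause at most one unjustified step.

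Formally, we encode configurations by words of length~$k$. Each letter holds a digit of~$c$, a work bit, and possibly head marks, with the control state written at the work head. A \emph{silent step} is a move of the machine. A \emph{tick} leads from an accepting configuration with input $c<D^k-1$ to the initial configuration with input $c+1$. Accepting and rejecting configurations have no moves, so each configuration has at most one outgoing step. Let $x_0$ be the initial configuration with input~$0$.

Silent steps, ticks and the pair $(x_0,x_0)$ form three disjoint relations, each recognised by a finite automaton reading both words in parallel. The presentation runs these automata while it reads~$\circ^k$, and aborts if a word contains the same head twice. At the first letter from~$\Sigma$, it retains only which relation holds, and aborts if none does. For a tick, it then simulates the automaton of~$T$. In the other two cases, it checks that the remaining letters of the two vertices are equal. For non-empty~$w$, the graph $M(\circ^kw)$ thus has the following edges:
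\begin{itemize}
\itemsep0em
\item $(x,u)\xrightarrow{q}(y,v)$ if $x\to y$ is a tick and $u\xrightarrow{q}v$ in $T(w)$;
\item $(x,u)\to(y,u)$, coloured $\mathsf{silent}$, if $x\to y$ is a silent step;
\item a loop coloured $\mathsf{start}$ at every $(x_0,u)$.
\end{itemize}

For the upper bounds, we assign a layer to each configuration $x$ with input~$c$:
\[ \varphi(x)=\begin{cases}
 c & \text{if } c<m,\\
 m-1 & \text{if } c\ge m \text{ and a tick follows } x \text{ after zero or more silent steps},\\
 m & \text{otherwise.}
\end{cases} \]
Silent steps preserve~$\varphi$. An initial configuration with input $c\ge m$ leads to rejection, so its layer is~$m$. It follows that every tick increases $\varphi$ by exactly one.

Label $(x,u)$ by $x$ and the type of $(\varphi(x),u)$ in $T_m(w)$. By these two properties of~$\varphi$, the labelling is invariant on the graphs of level~$k$ with non-empty~$w$. If $x$ is not a configuration, then $(x,u)$ is isolated. So the profile of~$w$ determines the class of $\circ^kw$. There are $O(k^2(2D)^k)$ configurations, which gives the bound on the size of the class. The word $\circ^k$ contributes one more class, and its graph has $O(k^2(2D)^k)$ non-isolated vertices.

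For the lower bound, the sequence of steps from $x_0$ contains exactly $m$ ticks, and ends after $d\le m\cdot2^{o(k)}$ steps. Starting at $(x_0,u)$, follow the outgoing edges other than the $\mathsf{start}$ loop, and contract the silent ones. This yields the unfolding of $T(w)$ from~$u$ to depth~$m$. Hence $t_d(x_0,u)$ determines $f_m(u)$. The vertices $(x_0,u)$ are recognised by their loops, so the $d$-class of $\circ^kw$ determines the forward profile of~$w$.
\end{proof}

\subsection{Two templates}

The first template measures the length of a word up to~$m$. We need its counts up to an additive constant, because they will be exponentiated.

\begin{lemma}
\label{lem:timer}
There is a template with $N_T(m)\le m+1$, $S_T(m)=O(m^2)$ and $F_T(m)\ge m$.
\end{lemma}

\begin{proof}
Let $\Sigma$ have one letter, and let $n=|w|$. A vertex is a binary word. It stands for the position of its first~$1$, or for $n+1$ if it has none. The automaton stays in its initial state $\alpha$ on the pair $(0,0)$, and moves to~$\beta$ on $(1,0)$. From~$\beta$ it moves to an absorbing state~$\omega$ if the second bit is~$1$. In all other cases it aborts. Up to clones, $T(w)$ is the path
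\[ 1\xrightarrow{\omega}2\xrightarrow{\omega}\cdots\xrightarrow{\omega}n\xrightarrow{\beta}n+1 \]
with an $\alpha$-loop at $n+1$. For $n\le m$, the forward profile determines~$n$ as the greatest length of a path that ends with a $\beta$-edge. So $F_T(m)\ge m$.

Let $n\ge m+1$. One component of $T_m(w)$ is the $\alpha$-path through all layers, joined in each layer $i\ge1$ by a path with colours $\omega^{i-1}\beta$ from layer~$0$. The other components are $\omega$-paths from some layer~$i$ to layer~$m$, and every $0\le i\le m$ occurs. The profile is therefore the same for all $n\ge m+1$. Both upper bounds follow.
\end{proof}

The second template encodes nested sets. Let $\mathcal V_0=\{0,1\}$, and let $\mathcal V_{i+1}$ consist of the non-empty subsets of~$\mathcal V_i$. By induction, $|\mathcal V_i|\ge\tow(i)+1$.

\begin{lemma}
\label{lem:tower}
There is a template with $N_T(m),S_T(m)\le\tow(m+O(1))$ and $F_T(m)\ge\tow(m)$. Moreover, $f_m$ takes at least $\tow(m)$ values, and each vertex $v$ of $T(w)$ has exactly one predecessor $\up(v)$, which a finite transducer computes letter by letter from $w$ and~$v$.
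\end{lemma}

\begin{proof}
Let $\Sigma=\{\mathsf s,0,1\}$. Each position of a vertex may carry a \emph{token}, a \emph{pointer}, both or neither. The word $\up(v)$ has a token at a position if and only if, at the preceding position, $v$ has a token and $w$ has the letter~$\mathsf s$. Its only pointer is at its first token strictly to the right of the first pointer of~$v$, if these exist. This is computable letter by letter with finite memory.

Call $v$ a \emph{leaf word} if its tokens are exactly at the first position and at the positions following a digit of~$w$, and it has a single pointer, at a position with both a token and a digit. That digit is its \emph{value}. On input $w,u,v$, the automaton aborts as soon as $u$ deviates from $\up(v)$. Its state also tells whether $v$ is a leaf word and, if so, its value.

For the lower bounds, represent an element of $\mathcal V_m$ by a tree whose leaves all have depth~$m$. Leaves have values in $\{0,1\}$, and the value of an inner node is the set of values of its children. Let $w$ list the nodes in postorder, coding a leaf by its value and a node of height $i\ge1$ by $\mathsf s^i0$. With a node of height~$i$ we associate the vertex that has a token at position $i+1$ of every code of length greater than~$i$, and a pointer at the end of the node's own code. The vertices of the leaves are exactly the leaf words. Furthermore, $\up$ maps the vertex of a non-root node to that of its parent, since the parent is the first later node of greater height.

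Let $\val_1(u)$ be the set of values of the leaf words among the successors of~$u$. Let $\val_{i+1}(u)$ be the set of non-empty sets $\val_i(v)$, for successors $v$ of~$u$. Then $f_i(u)$ determines $\val_i(u)$. By induction on $i\le m$, the set $\val_i(u)$ is non-empty only for the vertex of a node of height~$i$, and there it is the value of that node. So both the forward profile of~$w$ and $f_m$ at the vertex of the root determine the chosen element of~$\mathcal V_m$.

For the upper bounds, each vertex $(i,u_i)$ of $T_m(w)$ is reached by a unique path $u_0\xrightarrow{q_1}\cdots\xrightarrow{q_i}u_i$ from layer~$0$. We label it by
\[ \big(f_m(u_0),\ q_1,\ f_{m-1}(u_1),\ \ldots,\ q_i,\ f_{m-i}(u_i)\big). \]
The label of its predecessor is obtained by truncation. The labels of its successors are obtained by appending the elements of $f_{m-i}(u_i)$. So the labelling is invariant, and the forward profile determines the set of labels, hence the profile. If the automaton has $c$ states, then $f_d$ takes at most $x_d$ values, where $x_0=1$ and $x_{d+1}=2^{cx_d}$. Thus $N_T(m)\le2^{x_m}$ and $S_T(m)\le(m+1)(cx_m)^{m+1}$. By~\eqref{eq:iterate}, both are at most $\tow(m+O(1))$.
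\end{proof}

\subsection{Sets of classes}

The last ingredient exponentiates the number of classes.

\begin{lemma}[Set Formation]
\label{lem:sets}
For every presentation with parameters $N,S,F$, there is one with parameters $N',S',F'$ such that, for all $k$ and~$d$,
\begin{gather*}
N'(k)\le1+N(k)\,2^{N(k)},\qquad S'(k)\le(N(k)+2)(S(k)+1),\\
F'(k,d+1)\ge F(k,d)\,2^{F(k,d)}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $M^+(z)$ be $M(z)$ with an additional vertex, the \emph{hub}, which has an edge of a new colour to every old vertex. Up to clones, these graphs have a presentation, in which a bit in the first letter marks the hub. Labelling each vertex by the class of~$z$, together with its old type or the mark ``hub'', is invariant. So the class of~$z$ determines the set of types in $M^+(z)$, which has at most $S(k)+1$ elements. Conversely, the $(d+1)$-type of the hub determines the $d$-class of~$z$.

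Now add a new letter $\#$ with $A_\#=\{0,1\}$, and write words of level~$k$ as $\circ^kw_0\#w_1\#\cdots\#w_r$. A vertex \emph{selects} the block after the first $\#$ at which it has the letter~$1$. The new automaton simulates that of $M^+$ on~$\circ^k$, and then waits. It aborts if one vertex selects a block and the other does not. If both select the same block, it resumes the simulation on that block, and freezes its state at the next~$\#$. We tag its states accordingly as \emph{waiting}, \emph{open} or \emph{closed}.

Up to clones, the resulting graph is the disjoint union of a waiting copy of $M^+(\circ^k)$, closed copies of $M^+(\circ^kw_i)$ for $1\le i<r$, and, if $r\ge1$, an open copy of $M^+(\circ^kw_r)$. The words with $r=0$ have one class. For $r\ge1$, the class is determined by the old class of the open block and the set of old classes of the closed blocks. This gives both upper bounds. Through the hubs, the $(d+1)$-class determines the $d$-class of the open block and the set of $d$-classes of the closed blocks. These can be chosen freely, which gives the lower bound.
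\end{proof}

\section{Growth rates of the iterated MKBSC}
\label{sec:rates}

\subsection{The extreme rates}

\begin{theorem}[Extreme Rates]
\label{thm:extremes}
If a game $\G$ does not stabilise, then $j\le\gamma_\G(j)\le\tow(j+O(1))$. There is a separated passive game with $\gamma_\G(j)=\Theta(j)$, and one with $\gamma_\G(j)\ge\tow(j)$ for all~$j$.
\end{theorem}

\begin{proof}
With $n$ agents we have $\gamma_\G(j+1)\le2^{n\gamma_\G(j)}$, so~\eqref{eq:iterate} gives the upper bound. For the lower bound, apply Lemma~\ref{lem:types} to the separated game~$\G^\K$. The partitions of its histories by types become finer as the order grows. If two consecutive partitions coincide, then so do all later ones. In that case the later expansions have the same transition graph, by the proof of Lemma~\ref{lem:types}. Their observations can only become finer, so $\G$ stabilises. Otherwise, $\gamma_\G$ is strictly increasing for $j\ge1$.

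Linear growth follows from Lemma~\ref{lem:delay} with $B=3$ and $p=1$, applied to a presentation whose graphs consist of a single loop.

For tower growth, take the template of Lemma~\ref{lem:tower}. Nature chooses $b\in\{0,1\}$ in the first round, and writes $w$ and~$v$ letter by letter. The location holds $b$, the last letters of $w$, $v$ and $\up(v)$, and the states of the transducer and the automaton. Both agents observe~$w$. In addition, agent~$b$ observes~$v$ and agent $1-b$ observes $\up(v)$, without being told~$b$. The information set of agent~$b$ at the history $(w,v,b)$ consists of this history and all $(w,v',1-b)$ with $\up(v')=v$. By induction, $\tau_j(w,v,b)$ determines $f_j(v)$. So there are at least $\tow(j)$ types of order~$j$, and Lemma~\ref{lem:share} applies.
\end{proof}

\subsection{Prescribed rates}

\begin{definition}[Constructible Function]
A non-decreasing function $g:[1,\infty)\to[1,\infty)$ is \textbf{constructible} if some algorithm, given $k$ in binary, outputs an integer $\mu(k)=\log g(2^k)+O(1)$ in binary, using $o(k)$ tape cells including the output.
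\end{definition}

The space allowed is almost exponential in the length of the input. Constructible functions include $x^\alpha$ for every positive algebraic~$\alpha$, as well as $x^{\log x}$ and $1+\log x$.

\begin{theorem}[Realisation]
\label{thm:main}
Let $E$ be $\exp_h$ for some $h\ge0$, or $\tow$. Let $g$ be constructible and $\varepsilon>0$. Assume that, for all large~$j$, $E(g(j))\ge j^{1+\varepsilon}$ and, if $E=\tow$, also $g(j)\le j^{1-\varepsilon}$. Then there are a separated passive game $\G$ and a constant $C$ such that, for all large~$j$,
\[ E\big(g(j/C)/C\big)\;\le\;\gamma_\G(j)\;\le\;E\big(C\,g(Cj)\big). \]
\end{theorem}

\begin{proof}
We write $C$ for constants that may change from one occurrence to the next. By taking running maxima, we may assume that $\mu$ is non-negative and non-decreasing. It is unbounded, by the hypothesis on $E(g(j))$.

If $E=\exp_0$, choose an odd $B\ge5$ with $B^{\varepsilon/2}\ge25$. Otherwise, let $B=5$. Let $\ell(k)$ be an integer within~$1$ of $k\log B$, computed in space polynomial in $\log k$. It increases with~$k$. Put
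\[ \nu(k)=\mu(\ell(k)),\qquad G_k=2^{\nu(k)}, \]
so that $g(B^k/2)/C\le G_k\le C\,g(2B^k)$. We shall construct a presentation such that, for all large~$k$,
\begin{align}
\sum_{i\le k}B^i\,(S(i)+5^i)^2\,N(i)&\le E(CG_k),\label{eq:upper}\\
\max_{i\le k}\ (25B)^i\,F(i,B^i)&\ge E(G_k/C).\label{eq:lower}
\end{align}
The theorem then follows from Lemma~\ref{lem:delay} with $p=5$. For the upper bound, take the largest $k$ with $B^k\le2j$, and for the lower bound, the largest $k$ with $5B^k\le j$.

In each case below we define $m(k)$ for large~$k$. For the finitely many other~$k$, which the testing machine recognises in its finite control, we put $m(k)=1$. In the first two cases, $m(k)$ is computable in space~$o(k)$. Hence $m(k)=2^{o(k)}$, and $m$ is $2$-testable. Applying Lemma~\ref{lem:control} to the template of Lemma~\ref{lem:timer}, and then Lemma~\ref{lem:sets} once, gives a presentation with
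\begin{equation}
\label{eq:base}
N(k)=O(m2^m),\qquad S(k)=O(5^k),\qquad F(k,d)\ge m2^m\ \text{ for some } d=2^{o(k)}.
\end{equation}
For $y\ge2$, the choice $m=y-\lfloor\log y\rfloor$ makes $m2^m=\Theta(2^y)$.

\medskip\noindent\emph{Case $E=\exp_0$.}
By the choice of~$B$, the ratio $G_k/(25B)^k$ tends to infinity. Call a large level~$k$ \emph{active} if $\nu(k)>\nu(k-1)$. At an active level, let $y$ be $\nu(k)$ minus an integer within~$1$ of $k\log(25B)$, and put $m(k)=y-\lfloor\log y\rfloor$. Then $(25B)^k\,m2^m=\Theta(G_k)$. At the other levels, put $m(k)=1$. We use the presentation in~\eqref{eq:base}.

An active level $i$ contributes $O(G_i)$ to the sum in~\eqref{eq:upper}. These numbers $G_i$ are distinct powers of two, so they add up to at most $2G_k$. The other levels contribute $O((25B)^k)=O(G_k)$ in total. This proves~\eqref{eq:upper}. For~\eqref{eq:lower}, take the last active level $i\le k$. It tends to infinity with~$k$, and $G_i=G_k$.

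\medskip\noindent\emph{Case $E=\exp_h$ with $h\ge1$.}
Take $y=\nu(k)$, so that $m2^m=\Theta(G_k)$. Apply Lemma~\ref{lem:sets} another $h$ times to the presentation in~\eqref{eq:base}. Since $d+h\le5^k$ for large~$k$, we get $F(k,5^k)\ge\exp_h(G_k/C)$, which proves~\eqref{eq:lower}.

Since $1+N2^N\le2^{2N}$, \eqref{eq:iterate} shows that the number of classes at every stage is at most $Y_k=\exp_h(CG_k)$. The final class sizes are thus $O(5^kY_k^h)$. By hypothesis, $5^k\le Y_k$ for large~$k$ if $C$ is large enough. So the sum in~\eqref{eq:upper} is at most a fixed power of~$Y_k$. As $h\ge1$, this power is absorbed by increasing~$C$.

\medskip\noindent\emph{Case $E=\tow$.}
Put $m(k)=G_k$, which is $O(5^{(1-\varepsilon)k})$. This function is $8$-testable, because the machine only has to compare $\nu(k)$ with the position of the leading bit of~$c$. Apply Lemma~\ref{lem:control} to the template of Lemma~\ref{lem:tower}. For large~$k$ we have $m(k)\cdot2^{o(k)}\le5^k$, so $F(k,5^k)\ge\tow(G_k)$, which proves~\eqref{eq:lower}. Both $N(k)$ and $S(k)$ are at most $2^{O(k)}\tow(G_k+C)$, and $5^k\le\tow(CG_k)$ by hypothesis. The sum in~\eqref{eq:upper} is again at most a fixed power of $\tow(CG_k)$, which is absorbed by increasing~$C$.
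\end{proof}

\begin{example}
With $E=\exp_0$ and $g(x)=x^\alpha$, we obtain growth $\Theta(j^\alpha)$ for every algebraic $\alpha>1$. With $E=\exp_1$ and $g(x)=\sqrt x$, we obtain $2^{\Theta(\sqrt j)}$. Other choices give $2^{2^{\Theta(j)}}$, $\tow(\Theta(\log j))$ and $\tow(\Theta(\sqrt j))$.
\end{example}

\subsection{Growth exponents}

For a non-stabilising game and $h\ge0$, consider the sequence
\[ \frac{\log^{(h+1)}\gamma_\G(j)}{\log j}, \]
where $\log^{(h+1)}$ is the $(h+1)$-fold logarithm. Its upper and lower limits are the \textbf{upper} and \textbf{lower $h$-degree} of the game. If they coincide, their value is the \textbf{$h$-degree}. So a finite $h$-degree~$\alpha$ means that $\gamma_\G(j)=\exp_h(j^{\alpha+o(1)})$.

A real number is in $\Pi_2$, $\Sigma_2$ or $\Delta_2$ if it is, respectively, the upper limit, the lower limit or the limit of a computable sequence of rationals~\cite{ZW}.

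\begin{theorem}[Characterisation of the Degrees]
\label{thm:degrees}
Let $I_0=[1,\infty)$, and $I_h=[0,\infty)$ for $h\ge1$. For every $h\ge0$, among the non-stabilising games:
\begin{itemize}
\itemsep0em
\item[(i)] the finite upper $h$-degrees are exactly the numbers in $\Pi_2\cap I_h$;
\item[(ii)] the finite lower $h$-degrees are exactly the numbers in $\Sigma_2\cap I_h$;
\item[(iii)] the finite $h$-degrees are exactly the numbers in $\Delta_2\cap I_h$.
\end{itemize}
Each of these values is attained by a separated passive game.
\end{theorem}

\begin{proof}
The function $\gamma_\G$ is computable. So, for large~$j$, we can compute a rational within $1/j$ of the $j$-th term of the sequence above. This places the degrees in the stated classes. They lie in $I_h$ because $\gamma_\G(j)\ge j$.

Conversely, the game with linear growth has the least element of $I_h$ as its $h$-degree. Let $\alpha>\min I_h$ be the upper limit, lower limit or limit of a computable sequence $(r_n)$. Choose rationals $a,b$ with $\min I_h<a<\alpha<b$. By truncating the terms, we may assume that $a\le r_n\le b$.

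Fix a machine that prints $r_0,r_1,\ldots$, completing at most one term per step. Let $\rho(k)$ be the last term completed within $\lfloor\log\log k\rfloor$ steps, or $a$ if there is none. Then $\rho$ equals $r_n$ on an interval $[k_n,k_{n+1})$ with $k_{n+1}\ge k_n^2$. Put
\[ \mu(k)=\max_{i\le k}\lfloor\rho(i)\,i\rfloor,\qquad g(x)=2^{\mu(\lfloor\log x\rfloor)}. \]
The function $\mu$ is computable in space polynomial in $\log k$, so $g$ is constructible.

The sequences $\mu(k)/k$ and $r_n$ have the same upper and lower limits. Indeed, $\mu(k)/k\ge\rho(k)-1/k$, so neither limit is smaller for $\mu(k)/k$. The upper limit is not larger, by the definition of~$\mu$. Finally, for $k=k_{n+1}-1$ and large~$n$, we have $\mu(k)\le\max(bk_n,\,r_nk)=r_nk$, so the lower limit is not larger either.

Since $a>\min I_h$, Theorem~\ref{thm:main} applies with $E=\exp_h$. It gives a game and a constant~$c$ such that, for all large~$j$,
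\[ \mu(\lfloor\log j\rfloor-c)-c\;\le\;\log^{(h+1)}\gamma_\G(j)\;\le\;\mu(\lfloor\log j\rfloor+c)+c. \]
The upper and lower $h$-degrees of this game are $\limsup r_n$ and $\liminf r_n$.
\end{proof}

\section{Follow-up discussion}
\label{sec:discussion}

\subsection{Individual knowledge states}

A knowledge-based strategy is a table indexed by the knowledge states of a single agent. Theorem~\ref{thm:main} remains true if $\gamma_\G(j)$ is replaced by the number of knowledge states of either agent that occur in~$\G^{j\K}$. This number is at most $\gamma_\G(j)$. Conversely, the lower bound in Lemma~\ref{lem:delay} counts only histories in mode $\tail$, whose information sets have at most three elements. So each agent has at least a third as many knowledge states of order $j+1$ as there are $j$-types of such histories.

\subsection{Limitations of the results}

Theorem~\ref{thm:degrees} is an exact characterisation, whereas Theorem~\ref{thm:main} gives a sufficient condition. Some effectiveness assumption on~$g$ is needed, since growth functions are computable, but we do not claim that space $o(k)$ is the weakest possible one. Theorem~\ref{thm:main} also leaves out the rates $j^{1+o(1)}$ and the towers of height $j^{1-o(1)}$. In these two ranges we have realised only the extreme rates of Theorem~\ref{thm:extremes}.

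\section{Related work}
\label{sec:related}

\subsection{Higher-order knowledge}

The closest work is that of Gurov, Goranko and Lundberg~\cite{GGL}, which supplies the construction and the question about non-stabilisation. The description of nested knowledge by types, with its non-elementary upper bound, goes back to the knowledge structures of Fagin, Halpern and Vardi~\cite{FHV} and the $k$-trees of van der Meyden~\cite{vdM}. Lemma~\ref{lem:types} and the two general bounds in Theorem~\ref{thm:extremes} are routine in that light.

Sadzik~\cite{Sad} showed that iterated epistemic update need not stabilise. Bozzelli, Maubert and Murano~\cite{BMM} determined the complexity of model checking knowledge and time with perfect recall, in which each alternation of knowledge operators costs an exponential. These results make both divergence and tower growth expected. They do not address which rates a fixed system can have, which is the subject of Theorems~\ref{thm:main} and~\ref{thm:degrees}.

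\subsection{Growth in algebra and symbolic dynamics}

Our question is modelled on realisation problems in other areas. Bell and Zelmanov~\cite{BZ} characterise the growth functions of semigroups, algebras and hereditary languages. Bartholdi and Erschler~\cite{BE} construct groups with prescribed intermediate growth. Meyerovitch~\cite{Mey} characterises the entropy dimensions of multidimensional subshifts of finite type by arithmetical classes of reals. Theorem~\ref{thm:degrees} follows the form of his result, including the use of a slowed-down approximating sequence. The constructions behind the two results are different.

\subsection{Origins of the techniques}

The path in Example~\ref{ex:lamp} is the familiar chain of indistinguishable runs from coordinated attack~\cite{HM}, in the subdivided form used for two-process protocols~\cite{HKR}. Berwanger and van den Bogaard~\cite{BB} encode linearly bounded computations in the indistinguishability relations of two agents. Khoussainov and Minnes~\cite{KM} embed configuration graphs in automatic structures, where unintended configurations also have to be handled. Making a machine behave well from every configuration is a theme of Hooper~\cite{Hoo}. The coding of nested sets by words in Lemma~\ref{lem:tower} is in the tradition of Stockmeyer~\cite{Sto}. To our knowledge, the use of the subdivided path to hide an arbitrary presentation, with matching counts of types, is new.

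\section{Conclusion}
\label{sec:conclusion}

We have studied the size of the iterated MKBSC of a fixed game as a function of the order of knowledge.

\paragraph{Conclusions}
Non-stabilisation forces at least linear growth, and this bound cannot be improved. There is no gap between linear and quadratic growth, between polynomial and exponential growth, or between elementary growth and the full tower. Every finite exponent compatible with computability and the linear lower bound occurs. All this holds already for two agents who make no choices and whose observations jointly determine the location.

\paragraph{Future work}
We do not know whether there is a gap immediately above linear growth, for instance whether $\Theta(j\log^*j)$ can occur. It would also be interesting to characterise the growth functions themselves, and to find natural classes of games on which the degree is always rational or computable.

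\end{document}
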